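# Iteration counts and uniqueness in fixed-point tuning of truncated realized variations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truncated realized variation can be tuned automatically by recomputing its threshold from the current estimate until nothing changes. Existing theory bounds the number of iterations only in terms of the sample size and does not say whether different initial values give the same answer. We study both questions for Itô semimartingales whose small jumps are stable-like with index $\alpha$ and are driven independently of the volatility. Started from the realized variance, the uniform scheme stops after exactly $\lceil 2/(2-\alpha)\rceil$ iterations with probability tending to one, unless $2/(2-\alpha)$ is an integer, in which case the count has an explicit two-point limit law. The observed count therefore reveals the order of the estimation error. The nontrivial fixed point is asymptotically unique, and two exponential variables determine the count from all initial values at once. The localized scheme needs as many iterations in the worst case, but with the usual thresholds it forgets its initial values only if its windows are much longer than $n^{\alpha/2}(\log n)^{1-\alpha/2}$.

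**Keywords:** Blumenthal–Getoor index; high-frequency data; integrated volatility; Poisson approximation; random fixed points

## 1. Introduction

Truncated realized variation (TRV) estimates the integrated volatility $C=\int_0^1\sigma_t^2dt$ of a semimartingale $X$ by summing those squared increments that lie below a threshold (Jacod, 2008; Mancini, 2009). A sensible threshold is proportional to the volatility, which is the quantity being estimated. Figueroa-López and Nisen (2013) and Figueroa-López and Mancini (2019) therefore proposed to update the threshold and the estimate in turn; see also Figueroa-López, Li and Nisen (2020). In its simplest form, the procedure iterates the random step function

$$
\Phi_n(\xi)=\sum_{i=1}^n(\Delta_i^nX)^2\,\mathbf 1_{\{(\Delta_i^nX)^2\le r_n\xi\}} \tag{1.1}
$$

until its value stops changing. Here $\Delta_i^nX=X_{i/n}-X_{(i-1)/n}$, and $r_n\to0$ is a deterministic threshold rate.

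Boniece, Figueroa-López and Han (2023), henceforth BFH, developed the asymptotic theory of this estimator and of a localized version. For suitable $r_n$ they proved an efficient central limit theorem when the jump activity index $\alpha$ is below 1, and showed that it fails when $\alpha>1$. Their proofs enclose the estimator between oracle quantities and need little information about the iteration itself. The only bound they give for the number $j_n$ of iterations is $n+1$, although about 98% of the runs in their Table 3 stop within four. In their simulations, moreover, the initial value has almost no effect on the uniform scheme at long horizons, but a visible effect on the localized one.

This suggests a question: *when does the iteration stop, and does it matter where it started?* Apart from critical values of $\alpha$, we find that $j_n$ converges to a constant. For an inconsistent initial value such as the realized variance, this constant depends on $\alpha$ alone:

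| $\alpha$ | $(0,1)$ | $(1,\frac43)$ | $(\frac43,\frac32)$ | $(\frac32,\frac85)$ | $\cdots$ |
|---|---|---|---|---|---|
| limit of $j_n$ | 2 | 3 | 4 | 5 | $\cdots$ |

Thus, for $\alpha\ne1$, the algorithm stops after two steps exactly in the range covered by the central limit theorem of BFH. More generally, its error is $o_P(r_n^{1/j_n})$. Without leverage, this last statement remains true when the threshold is so low that Brownian increments are truncated.

The exponent has a simple explanation. Put $\theta=1-\alpha/2$. About $r_n^{-\alpha/2}$ increments are comparable with the threshold, and reclassifying one of them moves the estimate by about $r_n$. So $\Phi_n$ has average slope $r_n^\theta$, and the $j$th update moves the threshold across about $r_n^{j\theta-1}$ increments. The iteration should stop once $j\theta>1$.

The difficulty is that termination is decided by individual increments next to the fixed point, whose position depends on those same increments. We handle this by representing the smallest relevant fixed point as a first-passage time, with the threshold playing the role of time. This device is borrowed from the theory of epidemics and bootstrap percolation (Sellke, 1983; Scalia-Tomba, 1985; Janson et al., 2012).

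Similar iterations have been studied in other settings. Lacaux et al. (2014) show that order $\log n$ steps bring the peeling algorithm for wavelet denoising within $n^{-1/2+\epsilon}$ of a deterministic fixed point. Johansen and Nielsen (2013) obtain stochastic expansions for iterated Huber-skip estimators. Such results work at the scale of the statistical error, and do not determine the exact stopping time or the number of solutions.

Section 2 describes the model and the two schemes. Section 3 states the results, and Section 4 compares them with the simulations of BFH. Appendix A contains the main proofs and Appendix B the supporting estimates.

## 2. Framework and setting

On a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$ carrying a Brownian motion $W$, let

$$
dX_t=b_t\,dt+\sigma_t\,dW_t+\gamma_{t-}\,dL_t+dJ_t,\qquad 0\le t\le1 .
$$

The process is observed at the times $t_i=ih_n$, where $h_n=1/n$. We consider the following two procedures.

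1. **Uniform scheme.** Let $\Phi_n^{\circ j}$ be the $j$th iterate of (1.1), and set
$$
j_n(\xi)=\min\{j\ge0:\Phi_n^{\circ(j+1)}(\xi)=\Phi_n^{\circ j}(\xi)\}.
$$
Since $\Phi_n$ is nondecreasing and takes finitely many values, every orbit is monotone and ends at a fixed point. We write $\widehat C_n$ for the largest fixed point. It is the one reached from $\mathrm{RV}_n=\sum_i(\Delta_i^nX)^2$. Zero is always a fixed point, so initial values will be kept away from it.

2. **Localized scheme.** For each $i$, let $I_i\subset\{1,\dots,n\}$ be a deterministic set of $k_n$ consecutive indices containing $i$, and put
$$
\Phi_{n,i}(\xi)=\frac1{k_nh_n}\sum_{l\in I_i}(\Delta_l^nX)^2\mathbf 1_{\{(\Delta_l^nX)^2\le r_n\xi\}},\qquad \widehat c_{n,j}(i)=\Phi_{n,i}\big(\widehat c_{n,j-1}(i)\big).
$$
The increments kept at step $j\ge1$ form the set
$$
\mathcal K_{n,j}=\{i:(\Delta_i^nX)^2\le r_n\widehat c_{n,j-1}(i)\}.
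$$
The estimator $\widehat C_n^*$ is the sum of $(\Delta_i^nX)^2$ over the eventual value $\mathcal K_{n,\infty}$ of this set.

These are the procedures of BFH, with one difference. BFH pad their centred windows with zeros at the two ends of the sample, whereas our windows stay inside it.

**Assumption 2.1.**

(i) The processes $b,\sigma,\gamma$ are càdlàg and adapted, with $\inf_t\sigma_t>0$ and $\inf_t\gamma_t>0$. The process $J$ is adapted and piecewise constant, with finitely many jumps.

(ii) $L$ is a Lévy process without Gaussian part. Its Lévy measure has a density $\nu$ of bounded support. For some $\alpha\in(0,2)$, the function $|x|^{1+\alpha}\nu(x)$ is bounded and tends to $\alpha K_\pm$ as $x\to0^\pm$, where $K_++K_->0$.

(iii) $L$ is independent of the $\sigma$-field $\mathcal G$ generated by $W,b,\sigma,\gamma$ and $J$.

This assumption is in force throughout. Jumps of $L$ above any fixed size can be moved into $J$, so (ii) restricts only the small jumps. Leverage, rough volatility and common jumps of $\sigma$ and $J$ are allowed. Compared with BFH, we add the density in (ii), the independence in (iii) and the positivity of $\gamma$. All three hold in their infinite-activity simulation models.

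For the two schemes we use, respectively, the following conditions, in which $a_0>0$ is arbitrary.

- **(U)** $h_n\log n\ll r_n\le n^{-a_0}$.
- **(L)** $\sigma$ is continuous, $\liminf_n r_n/(2h_n\log n)>1$, $k_n\ll n$, and $r_n\le n^{-a_0}k_nh_n$.

Here $x_n\ll y_n$ means $x_n/y_n\to0$, $x_n\sim y_n$ means $x_n/y_n\to1$, and $x_n\asymp y_n$ means that the ratio is bounded away from $0$ and $\infty$. Finally, set

$$
\theta=1-\frac\alpha2,\qquad \lambda=\frac\alpha2(K_++K_-),\qquad \Gamma=\int_0^1\gamma_t^\alpha dt .
$$

## 3. Main results

### 3.1. Uniform thresholding

The map $\Phi_n$ jumps at the points $U_i=(\Delta_i^nX)^2/r_n$. Near $C$, the intensity of these points and the average slope of $\Phi_n$ will turn out to be

$$
\Lambda_n=\lambda\Gamma\,r_n^{-\alpha/2}C^{-1-\alpha/2},\qquad m_n=r_nC\Lambda_n=\lambda\Gamma C^{-\alpha/2}r_n^\theta .
$$

Define the normalized distances from the fixed point to its two neighbours,

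$$
E_n^+=\Lambda_n\min\{U_i-\widehat C_n:U_i>\widehat C_n\},\qquad E_n^-=\Lambda_n\min\{\widehat C_n-U_i:U_i\le\widehat C_n\},
$$

and put

$$
Q_{n,j}(\xi)=\frac{m_n^j}{\theta r_n}\,\big|(\xi/\widehat C_n)^\theta-1\big| .
$$

Our first result describes the whole dynamics in terms of $E_n^-$ and $E_n^+$.

**Theorem 3.1.** *Assume (U), and let $M>1$.*

*(i) Almost surely,*
$$
\mathbb P\big(\Phi_n\text{ has more than one fixed point in }[C/M,\infty)\,\big|\,\mathcal G\big)\sim m_n .
$$

*(ii) The pair $(E_n^-,E_n^+)$ converges stably in law to a pair of independent standard exponential variables, independent of $\mathcal F$.*

*(iii) Fix $j\ge1$ and $\epsilon\in(0,1)$. With probability tending to one, simultaneously for all $\xi\in[C/M,MC]$,*
$$
Q_{n,j}(\xi)\le(1-\epsilon)E_n^\pm\ \Rightarrow\ j_n(\xi)\le j,\qquad Q_{n,j}(\xi)\ge(1+\epsilon)E_n^\pm\ \Rightarrow\ j_n(\xi)>j,
$$
*where $\pm$ is the sign of $\xi-\widehat C_n$.*

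Because (iii) holds for all $\xi$ at once, it applies to initial values that depend on the data in any way.

**Theorem 3.2.** *Assume (U). Let $j_n=j_n(\widehat C_{n,0})$, where $\widehat C_{n,0}\to C_0$ in probability, and $0<C_0<\infty$ and $C_0\ne C$ almost surely. This holds, for example, for $\widehat C_{n,0}=\mathrm{RV}_n$.*

*(i) If $2/(2-\alpha)$ is not an integer, then*
$$
\mathbb P\Big(j_n=\Big\lceil\frac2{2-\alpha}\Big\rceil\Big)\to1 .
$$

*(ii) If $2/(2-\alpha)=q$ is an integer, then $j_n$ converges stably in law to $q+\mathbf 1_{\{E<\zeta\}}$, where $E$ is standard exponential and independent of $\mathcal F$, and*
$$
\zeta=q\,(\lambda\Gamma)^qC^{1-q}\big|(C_0/C)^{1/q}-1\big| .
$$

*(iii) In case (i), $r_n^{-1/j_n}(\widehat C_n-C)\to0$ in probability. If also $\alpha>1$, then $r_n^{-1/(j_n-1)}(\widehat C_n-C)\to+\infty$ in probability.*

The order $r_n^\theta$ of the truncation bias is known for deterministic thresholds (Mancini, 2011). The point of (iii) is that the observed running time brackets this order, with no separate estimate of $\alpha$.

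**Remark 3.3.** Let $\alpha<1$ and $\widehat C_{n,0}-C=o_P(r_n^{\alpha/2})$. The proof of (iii) shows that also $\widehat C_n-C=o_P(r_n^{\alpha/2})$, so $Q_{n,1}(\widehat C_{n,0})\to0$ in probability. By Theorem 3.1, $\Phi_n(\widehat C_{n,0})=\widehat C_n$ with probability tending to one. In particular, TRV tuned once with any $\sqrt n$-consistent pilot is, with probability tending to one, exactly equal to the fixed-point estimator.

BFH exhibit a second obstacle to efficiency in their Proposition 3.1: a threshold rate of order $h_n\log n$ may remove too many Brownian increments. The iteration count detects this as well.

**Theorem 3.4.** *Let $r_n=\chi h_n\log n$ with $\chi>0$, and suppose that $W$ is independent of $(b,\sigma,\gamma,J)$. Put $j_n=j_n(\mathrm{RV}_n)$, $\bar\sigma=\sup_{t<1}\sigma_t$, and*
$$
\vartheta=\min\Big\{1-\frac\alpha2,\ \frac{\chi C}{2\bar\sigma^2}\Big\}.
$$
*On the event that $1/\vartheta$ is not an integer, $j_n\to\lceil1/\vartheta\rceil$ and $r_n^{-1/j_n}(\widehat C_n-C)\to0$ in probability.*

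Brownian increments thus force a third iteration when $\chi C<\bar\sigma^2$. This is the inequality on which the counterexample of BFH is built. For constant volatility, the two terms in $\vartheta$ are equal at $\chi=2-\alpha$, the mean-square optimal constant of Figueroa-López and Mancini (2019).

### 3.2. Time-varying thresholds

Assume (L). Fix $M\ge1$ and $\rho\in(0,1)$ such that $\liminf_n\rho r_n/(2h_n\log n)>1$. Let

$$
R_i=\frac1{k_nh_n}\sum_{l\in I_i}(\Delta_l^nX)^2
$$

be the local realized variance. We call initial values *admissible* if

$$
\rho\sigma_{t_i}^2\le\widehat c_{n,0}(i)\le MR_i,\qquad i=1,\dots,n .
$$

They may depend on the data in any way. With probability tending to one, the choices $\rho\sigma_{t_i}^2$ and $R_i$ are both admissible.

An increment that is kept raises its own threshold. It may therefore be kept from one initial value and discarded from another. Let $\mathcal A_n$ be the set of indices $i$ that are eventually kept when the iteration starts from $R_i$, but not when it starts from $\rho\sigma_{t_i}^2$.

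By monotonicity, every other index is classified in the same way for all admissible initial values. Since the windows are iterated separately, the final set $\mathcal K_{n,\infty}$ has exactly $2^{|\mathcal A_n|}$ possible values. Put

$$
\mu_n=\frac{\lambda r_n^\theta}{k_nh_n}\int_0^1\Big(\frac{\gamma_t}{\sigma_t}\Big)^\alpha dt .
$$

**Theorem 3.5.** *Assume (L).*

*(i) If $k_nh_n\gg r_n^\theta$, then $\mathbb P(\mathcal A_n\ne\emptyset\mid\mathcal G)\sim\mu_n\to0$ almost surely.*

*(ii) If $r_n^\theta/(k_nh_n)$ has a finite positive limit, so that $\mu_n\to\mu$, then $|\mathcal A_n|$ converges stably in law to a variable that is Poisson with mean $\mu$ given $\mathcal F$.*

*(iii) If $k_nh_n\ll r_n^\theta$, then $|\mathcal A_n|/\mu_n\to1$ in probability. The largest and smallest values of $\widehat C_n^*$ over admissible initial values differ by*
$$
(1+o_P(1))\,\frac{\lambda r_n^{1+\theta}}{k_nh_n}\int_0^1\gamma_t^\alpha\sigma_t^{2-\alpha}dt .
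$$

For $r_n\asymp h_n\log n$, the critical window length is $n^{\alpha/2}(\log n)^{1-\alpha/2}$. With $k_n\asymp\sqrt n$, for instance, the outcome is asymptotically independent of the initial values if and only if $\alpha<1$. The spread in (iii) is always $o_P(r_n^\theta)$, so it does not conflict with the limit theorems of BFH.

We turn to the number of steps. Let $\bar j_n$ be the least $j\ge1$ such that $\mathcal K_{n,j}=\mathcal K_{n,\infty}$ for all admissible initial values. This is the worst-case time at which the estimator's set of increments becomes final. Let $j_n^*$ be the stopping index used by BFH, namely the first $j$ at which all the auxiliary values $\widehat c_{n,j}(i)$ are final.

**Theorem 3.6.** *Assume (L). The following statements hold with probability tending to one.*

*(i) Whatever the window length,*
$$
\Big\lceil\frac2{2-\alpha}\Big\rceil\le\bar j_n\le\Big\lfloor\frac2{2-\alpha}\Big\rfloor+1 .
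$$

*(ii) If $j\ge2$ is fixed and $k_nr_n^{j\theta-1}(\log n)^{2j}\to0$, which is true for all large $j$, then $j_n^*\le j$ for all admissible initial values.*

**Remark 3.7.** The two bounds in (i) agree unless $2/(2-\alpha)$ is an integer. We do not determine the limit law of $\bar j_n$ in the integer case, or the exact limit of $j_n^*$.

## 4. Comparison with the Monte Carlo evidence

We report no new simulations, but the tables of BFH allow a qualitative comparison.

At the one-month horizon in their Model 1, the uniform scheme has mean relative error 3.6931% whether it starts from realized variance or from bipower variation. For the localized scheme the two starts give 2.8222% and 2.6449% with the shorter window, and 2.3890% and 2.3621% with the longer one. This ordering agrees with Theorems 3.1(i) and 3.5, since $\mu_n\asymp m_nn/k_n$.

Their simulations use $\alpha=0.917$, for which the limit in Theorem 3.2 is 2. The most frequent count in their Table 3, which pools several models and starts, is 3. Theorem 3.1(iii) indicates that convergence is slow here. A third iteration is governed by $Q_{n,2}$, which is of order $r_n^{1-\alpha}$, and $r_n^{0.083}\approx0.56$ at their value $r_n\approx10^{-3}$. Near a critical index, a single observed count should therefore not be read as a test of $\alpha<1$.

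## Appendix A: Proofs

We usually drop the subscript $n$. The uniform scheme is treated as the case of one window with $k=n$. Under (U) we set $c_i=C$ and take any $\rho\in(0,1)$. Under (L) we set $c_i=\sigma_{t_i}^2$ and take $\rho$ as in Section 3.2. Write

$$
w=\frac r{kh},\qquad\beta=hr^{-\alpha/2},\qquad s=kw\beta=r^\theta,\qquad\kappa=(\log n)^2 .
$$

Then $\Phi_i(u)=w\sum_{l\in I_i}U_l\mathbf 1_{\{U_l\le u\}}$. Both $w$ and $s$ lie between two negative powers of $n$. A quantity is *negligible* if it is $O(n^{-q})$ for every $q$. An event is *overwhelming* if its complement has negligible probability.

**Conditioning.** Decompose

$$
\Delta_l^nX=A_l+D_l+H_l+\Delta_l^nJ .
$$

Here $A_l$ is the increment of $\int b\,dt+\int\sigma\,dW$, $H_l$ is the uncompensated contribution of the jumps of $L$ larger than $\sqrt h$ in absolute value, and $D_l$ is the remaining contribution of $L$.

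Unless stated otherwise, we condition on $\mathcal G$ and on values of $(D_l)$ in the overwhelming set of Lemma B.1. The $U_l$ are then independent. Constants $K$ and terms $o(1)$ may depend on the realization of $\mathcal G$ and on fixed parameters. They are uniform in $(D_l)$ and in the indices $i,l$.

To prove stable convergence, it suffices to prove convergence of conditional laws given $\mathcal G$. Indeed, we can first move the jumps of $L$ larger than any $x_0>0$ into $J$. As $x_0\downarrow0$, the resulting $\sigma$-fields increase to one with respect to which all increments of $X$ are measurable.

**Basic estimates.** Let $\mathcal B$ be the set of indices $l$ for which $J$ jumps in $(t_{l-1},t_l]$. For $l\in\mathcal B$ we redefine $U_l=\infty$ and put $f_l=0$, leaving $R_i$ and $\mathrm{RV}_n$ unchanged. This is justified below.

By Lemma B.2, for $l\in I_i\setminus\mathcal B$ the law of $U_l$ has a density $f_l$ on $[\rho c_i,\infty)$, and

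$$
f_l(u)\le K\beta u^{-1-\alpha/2}\quad(u\ge\rho c_i),\qquad f_l(u)\ge\beta/K\quad(\rho c_i\le u\le2c_i). \tag{A.1}
$$

With $\Gamma_l=\int_{t_{l-1}}^{t_l}\gamma_t^\alpha dt$, all but $o(n)$ indices $l$ also satisfy

$$
f_l(u)=(1+o(1))\,\lambda\Gamma_lr^{-\alpha/2}u^{-1-\alpha/2}, \tag{A.2}
$$

uniformly for bounded $u\ge\rho c_i$.

Let $\Phi_i^S$ denote $\Phi_i$ with the terms $l\in S$ deleted. By Lemma B.3, there are $\epsilon_n\to0$ and an overwhelming event $\Omega_n$ on which, for all $i$ and all sets $S$ of at most a fixed size,

$$
\Phi_i^S(v)-\Phi_i^S(u)\le Ks(v-u)+w\kappa v\qquad(\rho c_i\le u\le2c_i,\ v\ge u), \tag{A.3}
$$

$$
|\Phi_i^S(u)-c_i|\le\epsilon_nc_i\quad(\rho c_i\le u\le2c_i),\qquad\Phi_i^S(v)\le\tfrac23v\quad(v\ge2c_i). \tag{A.4}
$$

In particular, all fixed points in $[\rho c_i,\infty)$ are within $\epsilon_nc_i$ of $c_i$.

We can now justify the redefinition. There is $\delta_0>0$ such that, outside an event of probability $O(h)$, $|\Delta_l^nX|>\delta_0$ for all $l\in\mathcal B$. The original and modified maps then agree on $[0,\delta_0^2/r]$, and differ by at most $w|\mathcal B|v$ at any $v$. By (A.4) they have the same fixed points, and the same orbits from initial values below $\delta_0^2/r$. With probability tending to one this covers every initial value we use, because $rMR_i\le Mw\,\mathrm{RV}_n$. Finally, $h=o(s)$, so the exceptional event does not affect Theorems 3.1(i) and 3.5(i).

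**First passage.** Fix a window and drop its index. For $x\ge0$ define

$$
\tau^S(x)=2c\wedge\inf\{u\ge\rho c:\Phi^S(u)\le u+x\},\qquad\tau^S=\tau^S(0).
$$

We omit $S$ when it is empty. The function $\Phi^S(u)-u$ is right-continuous and jumps only upwards. Hence, on $\Omega_n$ and for $x=o(1)$,

$$
\Phi^S(\tau^S(x))=\tau^S(x)+x,\qquad\tau^S(x)=c+o(1).
$$

In particular, $\tau$ is then the smallest fixed point in $[\rho c,\infty)$.

Let $\eta_0^S=\rho c$, and let $\eta_{j+1}^S$ be the point of $[\rho c,2c]$ nearest to $\Phi^S(\eta_j^S)$. This sequence is nondecreasing and bounded by $\tau^S$. On $\Omega_n$ it is the orbit of $\rho c$ under $\Phi^S$.

The following proposition separates the fixed point from the increments around it.

**Proposition A.1.** *(i) For any set $S$, the events $\{U_l>\tau(x)\ \forall l\in S\}$ and $\{U_l>\tau^S(x)\ \forall l\in S\}$ coincide, and on them $\tau(x)=\tau^S(x)$. Consequently, if $S$ lies in the window and $B_l\subset(0,\infty)$ are intervals,*
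$$
\mathbb P\big(U_l-\tau(x)\in B_l\ \forall l\in S\big)=\mathbb E\prod_{l\in S}\int_{B_l}f_l(\tau^S(x)+y)\,dy\le\prod_{l\in S}K\beta|B_l|, \tag{A.5}
$$
*where $K$ does not depend on $S$.*

*(ii) Fix $j\ge0$. Uniformly over sets $S$ of bounded size and indices $l\notin S\cup\mathcal B$ in the window,*
$$
\mathbb P(\eta_j^S<U_l\le\tau^S)\asymp\beta s^j .
$$

*Proof.* The maps $\Phi$ and $\Phi^S$ agree below $\min_{l\in S}U_l$. If either passage time is below this level, the two passage times are therefore equal. Since $\tau^S(x)$ is independent of $(U_l)_{l\in S}$, (A.5) follows from (A.1).

For (ii), note that whether $\eta_j^S<u\le\tau^S$ is determined by the restriction of $\Phi^S$ to $[0,u)$. With $S'=S\cup\{l\}$, it follows that

$$
\{\eta_j^S<U_l\le\tau^S\}=\{\eta_j^{S'}<U_l\le\tau^{S'}\}. \tag{A.6}
$$

Put $e_j^S=\mathbb E(\tau^S-\eta_j^S)$. By independence and (A.1), the event (A.6) has probability $\asymp\beta e_j^{S'}$. On $\Omega_n$,

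$$
\tau^S-\eta_{j+1}^S=w\sum_{l\notin S}U_l\mathbf 1_{\{\eta_j^S<U_l\le\tau^S\}},
$$

where the sum runs over the window. Up to a negligible term, this gives $e_{j+1}^S\asymp w\beta\sum_{l\notin S\cup\mathcal B}e_j^{S\cup\{l\}}$. As $e_0^S=(1-\rho)c+o(1)$, induction yields $e_j^S\asymp s^j$. ∎

### Proof of Theorem 3.1

Take $\rho=1/M$. Here $w=r$, $\Lambda\asymp n\beta$ and $m\asymp s$.

(i) On $\Omega_n$, suppose that $\xi>\tau$ is another fixed point, and let $p\ge1$ be the number of points $U_l$ in $(\tau,\xi]$. Then

$$
\xi-\tau=\Phi(\xi)-\Phi(\tau)\le prC(1+\epsilon_n).
$$

By (A.5), the probability that this happens with some $p\ge2$ is at most

$$
\sum_{p\ge2}\binom np(K\beta pr)^p\le\sum_{p\ge2}(eKs)^p=O(s^2).
$$

By (A.1), (A.2) and (A.5), each of the two intervals $(\tau,\tau+rC(1\pm\epsilon_n)]$ contains on average $(1+o(1))rC\Lambda=(1+o(1))m$ points. The longer interval covers the case $p=1$, which proves the upper bound.

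Conversely, if $U_l$ lies in the shorter interval, then on $\Omega_n$ we have $\Phi(U_l)\ge\tau+rU_l\ge U_l$. The orbit of $U_l$ then ends at a fixed point larger than $\tau$. By Bonferroni's inequality and (A.5), such a point exists with probability at least $(1+o(1))m-O(s^2)$. This proves (i). It also shows that $\widehat C_n=\tau$ with probability tending to one.

(ii) Fix $x>0$ and put $\tau'=\tau(x/\Lambda)$. For $0\le y_1<y_2$, consider the number of points with $y_1<\Lambda(U_l-\tau')\le y_2$. By (A.1), (A.2) and (A.5), its $p$th factorial moment tends to $(y_2-y_1)^p$ for every $p$. It is therefore asymptotically Poisson with mean $y_2-y_1$.

On $\Omega_n$ we have $\tau\ge\tau'$, and (A.3) gives

$$
0\le\tau-\tau'-x/\Lambda=\Phi(\tau)-\Phi(\tau')\le Ks(\tau-\tau')+Kr\kappa .
$$

Since $\Lambda r\kappa\asymp s\kappa\to0$, it follows that $\Lambda(\tau-\tau')\to x$.

Given $x_1,x_2>0$, choose $x>x_1$. When $\widehat C_n=\tau$, the event $\{E_n^->x_1,\ E_n^+>x_2\}$ says that no value $\Lambda(U_l-\tau')$ lies in a certain interval whose endpoints tend to $x-x_1$ and $x+x_2$. Its probability thus tends to $e^{-x_1-x_2}$.

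(iii) By (A.1) and (A.2), uniformly on $[C/M,MC]$,

$$
ru\sum_lf_l(u)=(1+o(1))\,m\,(u/C)^{-\alpha/2}.
$$

Fix $\epsilon'>0$. Divide the interval between $\tau$ and $\xi$ into a bounded number of pieces, on each of which $u$ varies by a factor of at most $1+\epsilon'$. Apply Lemma B.3(i) to each piece. With

$$
\psi(\xi)=\int_\tau^\xi(u/\tau)^{-\alpha/2}du=\frac\tau\theta\big((\xi/\tau)^\theta-1\big),
$$

we obtain, on an overwhelming event and uniformly in $\xi$,

$$
\Phi(\xi)-\tau=(1+O(\epsilon'))\,m\psi(\xi)+O(r\kappa). \tag{A.7}
$$

Only the constant in the last term depends on $\epsilon'$. Now $\Phi(\xi)\to C$ uniformly, and $\psi(u)\sim u-\tau$ when $u\to C$. Iterating (A.7) therefore gives, for $j\ge2$,

$$
\Lambda\big(\Phi^{\circ(j-1)}(\xi)-\tau\big)=\pm(1+O(\epsilon'))\,Q_{n,j}(\xi)+o(1). \tag{A.8}
$$

For $j=1$, the ratio of $\Lambda|\xi-\tau|$ to $Q_{n,1}(\xi)$ is bounded above and below, and it tends to one wherever either quantity is bounded.

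When the fixed point is unique, $j_n(\xi)\le j$ holds if and only if $\Phi(\Phi^{\circ(j-1)}(\xi))=\Phi(\tau)$. This is equivalent to

$$
-E_n^-\le\Lambda\big(\Phi^{\circ(j-1)}(\xi)-\tau\big)<E_n^+ .
$$

By (ii), the variables $E_n^\pm$ and their reciprocals are tight. Taking $\epsilon'$ small proves (iii). ∎

### Proof of Theorem 3.2

For each $j\ge1$,

$$
r^{1-j\theta}Q_{n,j}(\widehat C_{n,0})\to\theta^{-1}(\lambda\Gamma C^{-\alpha/2})^j\big|(C_0/C)^\theta-1\big|\in(0,\infty)
$$

in probability. So $Q_{n,j}(\widehat C_{n,0})$ tends to $\infty$ if $j\theta<1$, to $0$ if $j\theta>1$, and to $\zeta$ if $j\theta=1$. Parts (i) and (ii) now follow from Theorem 3.1 with $M$ large.

For (iii), let $q=\lceil1/\theta\rceil\ge2$, and note that $\alpha\ne1$. With probability tending to one, $\Phi(C/2)\le\widehat C_n\le\Phi(2C)$. Apply Lemma B.4 with $\delta=1/2$. Its last term vanishes for large $n$, by (U) and Lemma B.1. Together with the standard bound $\sum_lA_l^2-C=O_P(\sqrt h)$, this gives

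$$
\widehat C_n-C=O_P(r^\theta+\sqrt h)=o_P(r^{1/q}).
$$

Now let $\alpha>1$. For each $\rho\in(0,1)$, (A.7) gives

$$
\widehat C_n-\Phi(\rho C)=(1+o_P(1))\,mC(1-\rho^\theta)/\theta .
$$

By Lemma B.4, $|\Phi(\rho C)-\sum_lA_l^2|$ has mean at most $(K\rho^\theta+o(1))r^\theta$ given $\mathcal G$, where $K$ does not depend on $\rho$. Letting $\rho\downarrow0$ yields $\widehat C_n-C=(1+o_P(1))\,mC/\theta$. Since $\theta<1/(q-1)$, the last assertion follows. ∎

### Proof of Theorem 3.4

In this proof we condition on $(b,\sigma,\gamma,J)$ and $(D_l)$, but not on $W$. The $U_l$ are again independent. Put $v_l=\int_{t_{l-1}}^{t_l}\sigma_t^2dt$. By Lemma B.1, $A_l+D_l$ has a Gaussian density $\phi_l$ with variance $v_l$ and mean $o(\sqrt r)$.

Let $g_l$ be as in Lemma B.2. For $l\notin\mathcal B$, $|x|\asymp\sqrt r$ and any $\delta>0$, the density of $\Delta_l^nX$ at $x$ lies between

$$
\tfrac12\phi_l(x)+\tfrac12\inf_{|z-x|\le|x|/2}g_l(z)\qquad\text{and}\qquad\sup_{|z|\le\delta|x|}\phi_l(x-z)+\sup_{|z|>\delta|x|}g_l(z).
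$$

Hence, uniformly for $u$ in compact subsets of $(0,\infty)$,

$$
f_l(u)=n^{o(1)}\big(n^{-\chi uh/(2v_l)}+n^{-\theta}\big).
$$

We have $v_l\le\bar\sigma^2h$. By right-continuity, $v_l/h$ exceeds any given number below $\bar\sigma^2$ for a positive proportion of the indices. So, for fixed $\epsilon>0$ and $M\ge3$, we can choose $\rho<1$ such that, for large $n$,

$$
\max_lf_l\le n^{-\vartheta+\epsilon}\ \text{ on }[\rho C,MC],\qquad\sum_lf_l\ge n^{1-\vartheta-\epsilon}\ \text{ on }[\rho C,C/\rho].
$$

Lemma B.4 shows that $\Phi(u)\to C$ in probability for every $u>0$. Thus $\tau\to C$, and $\tau$ is a fixed point with probability tending to one. By Lemma B.3(i), with probability tending to one, for all $0\le y\le MC-\tau$,

$$
n^{-\vartheta-2\epsilon}y-n^{-1+\epsilon}\le\Phi(\tau+y)-\tau\le n^{-\vartheta+2\epsilon}y+n^{-1+\epsilon}.
$$

Let $q=\lceil1/\vartheta\rceil$, so that $(q-1)\vartheta<1<q\vartheta$. The initial value $\mathrm{RV}_n$ converges to the quadratic variation of $X$, which exceeds $C$. For small $\epsilon$, and outside an event whose probability is small when $M$ is large, iteration gives

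$$
0<\Phi^{\circ(q-1)}(\mathrm{RV}_n)-\tau\le n^{-(q-1)\vartheta+2q\epsilon}.
$$

By the equality in (A.5), the probability that a point lies within this distance to the right of $\tau$ is at most $n^{1-q\vartheta+(2q+1)\epsilon}$, which tends to zero. Hence the orbit reaches $\tau$ at step $q$ and not before. That is, $j_n=q$ and $\widehat C_n=\tau$.

For the error, use $\Phi(\rho C)\le\widehat C_n\le\Phi(2C)$ and Lemma B.4. By the Gaussian tail bound, the last term in that lemma has mean at most $n^{-(1-\delta)^2\rho\vartheta+o(1)}$. This is $o(r^{1/q})$ if $\delta$ and $1-\rho$ are small. The other terms are $O(\sqrt h)+n^{-\theta+o(1)}$, which is also $o(r^{1/q})$. ∎

### Proof of Theorem 3.5

Let $\bar c_i$ be the largest fixed point of $\Phi_i$. On $\Omega_n$ we have $\mathcal A_n=\{i:\tau_i<U_i\le\bar c_i\}$. Put

$$
Y_i=\mathbf 1\{0<U_i-\tau_i\le wc_i(1-\epsilon_n)\}.
$$

We first show that these indicators essentially describe $\mathcal A_n$. On $\Omega_n$, $Y_i=1$ implies $\Phi_i(U_i)\ge\tau_i+wU_i\ge U_i$, and so $i\in\mathcal A_n$.

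Conversely, suppose that $i\in\mathcal A_n$ and $Y_i=0$. Let $p$ be the number of points of the window in $(\tau_i,\bar c_i]$, so that $\bar c_i-\tau_i\le pwc_i(1+\epsilon_n)$. If $p=1$, then $U_i-\tau_i$ lies in a given interval of length $2wc_i\epsilon_n$. By (A.5),

$$
\mathbb P(\{i\in\mathcal A_n,\ Y_i=0\}\cap\Omega_n)\le K\beta w\epsilon_n+\sum_{p\ge2}\binom k{p-1}(K\beta pw)^p=o(\beta w).
$$

Since $\mu_n\asymp n\beta w$, the symmetric difference of $\mathcal A_n$ and $\{i:Y_i=1\}$ has expected size $o(\mu_n)$.

By (A.2) and (A.5), for all but $o(n)$ indices,

$$
\mathbb EY_i=(1+o(1))\,\lambda\Gamma_i\,w\,(rc_i)^{-\alpha/2}.
$$

For every index, $\mathbb EY_i\le K\beta w$. Thus $\sum_i\mathbb EY_i\sim\mu_n$.

Next let $i\ne l$. On the event $\{Y_i=Y_l=1,\ U_i\le U_l\}$, both points exceed $\tau_i$. Proposition A.1(i) then gives

$$
0<U_i-\tau_i^{\{i,l\}}\le Kw,\qquad0<U_l-\tau_l^{\{l\}}\le Kw .
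$$

The first condition does not involve $U_l$. Integrating over $U_l$ and then over $U_i$, and using symmetry, we get $\mathbb EY_iY_l\le K(\beta w)^2$.

The variable $Y_i$ is independent of the family $\{Y_l:|l-i|>2k\}$. For such indicators, Theorem 1 of Arratia, Goldstein and Gordon (1989) bounds the total variation distance between the law of $\sum_iY_i$ and the Poisson law with the same mean by

$$
\sum_{|i-l|\le2k}\mathbb EY_i\,\mathbb EY_l+\sum_{0<|i-l|\le2k}\mathbb EY_iY_l .
$$

This is at most $Knk(\beta w)^2\le Ks\mu_n$, which proves (i) and (ii).

The same estimates show that $\sum_iY_i$ and $\sum_ic_iY_i$ have variance $O(\mu_n)$. If $\mu_n\to\infty$, both sums are therefore asymptotic to their means. Since $(\Delta_i^nX)^2=(1+o(1))rc_i$ for $i\in\mathcal A_n$, part (iii) follows. ∎

For Theorem 3.6 we need to bound late reclassifications uniformly over the initial value.

**Proposition A.2.** *Assume (L) and fix $j\ge1$. For $l\in I_i$, let $F_{i,l}$ be the event that some orbit $(\xi_t)$ of $\Phi_i$, with $\rho c_i\le\xi_0\le MR_i$ and limit $\xi_\infty$, satisfies $\mathbf 1_{\{U_l\le\xi_j\}}\ne\mathbf 1_{\{U_l\le\xi_\infty\}}$. Then*
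$$
\mathbb P(F_{i,l}\cap\Omega_n)\le K\beta(s\kappa)^j(1+\mathbb ER_i).
$$

*Proof.* Drop the index $i$ and work on $\Omega_n$. If $\xi_0\le\tau$, then $\xi_j\ge\eta_j$ and $\xi_\infty=\tau$. Hence $\eta_j<U_l\le\tau$, and Proposition A.1(ii) applies.

Suppose that $\xi_0>\tau$. The orbit stays at or above $\tau$, and $\xi_0,\dots,\xi_{j+1}$ are distinct. So, for $t=1,\dots,j$, the left-open, right-closed interval between $\xi_{t-1}$ and $\xi_t$ contains a point of the window. Let $V_t$ be the largest such point, and put $V_{j+1}=U_l$. These $j+1$ points have distinct indices and all exceed $\tau$.

If the orbit increases, they all lie in $(\tau,\xi_\infty]$. By (A.3) this interval has length at most $Kw\kappa$. By (A.5), the probability is at most $k^j(K\beta w\kappa)^{j+1}\le K\beta(s\kappa)^j$.

If the orbit decreases, then $V_{t+1}\le\xi_t=\Phi(V_t)$. With $y_t=V_t-\tau$, (A.3) gives

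$$
y_1\le MR,\qquad y_{t+1}\le Ksy_t+w\kappa V_t . \tag{A.9}
$$

For any set $S$ of indices of these points, put $R^S=R-w\sum_{l'\in S}U_{l'}$. Since every $V_t\le MR$ and $w\to0$, we have $R\le2R^S$. Also $\tau=\tau^S$, and $(\tau^S,R^S)$ is independent of the variables indexed by $S$. We distinguish two cases.

*Case $s\le w\kappa$.* Then $y_{t+1}\le Kw\kappa V_t$. Fix the indices of all $j+1$ points, let $S$ consist of them, and integrate over $V_{j+1},V_j,\dots,V_1$ in this order. By (A.1), the densities satisfy $f(u)\le K\beta$ and $uf(u)\le K\beta$. Each of the first $j$ integrations therefore contributes $K\beta w\kappa$ times the next variable, and the last contributes $K\beta R^S$. Summing over at most $k^j$ choices of indices gives the bound $K\beta(s\kappa)^j\,\mathbb ER$.

*Case $s>w\kappa$.* Now (A.9) yields $y_t\le K(s^{t-1}R+w\kappa)$. Let $p$ be the largest $t\le j+1$ with $s^{t-1}R\ge w\kappa$; it exists because $R\ge\rho c$. Let $S$ index $V_p,\dots,V_{j+1}$. Then $y_p\le Ks^{p-1}R^S$, and $y_t\le Kw\kappa$ for $t>p$. For each value of $p$, the probability is at most

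$$
K\beta s^{p-1}\,\mathbb ER\,(k\beta w\kappa)^{j+1-p}\le K\beta(s\kappa)^j\,\mathbb ER .
$$

Summing over $p$ completes the proof. ∎

### Proof of Theorem 3.6

Each index belongs to at most $2k$ windows. By Lemmas B.1 and B.2, $\sum_i\mathbb ER_i\le2n\,\mathbb E\,\mathrm{RV}_n\le Kn$. Proposition A.2 therefore gives

$$
\sum_i\mathbb P(F_{i,i}\cap\Omega_n)\le Kr^{(j+1)\theta-1}\kappa^j .
$$

This tends to zero for $j=\lfloor1/\theta\rfloor$. If no $F_{i,i}$ occurs, then $\bar j_n\le j+1$, which proves the upper bound in (i).

Summing also over $l\in I_i$ multiplies the bound by $k$. If no $F_{i,l}$ occurs, then $j_n^*\le j+1$. Replacing $j$ by $j-1$ proves (ii).

For the lower bound, let $j=\lceil1/\theta\rceil-2\ge0$ and start each window from $\rho c_i$. Put $Y_i'=\mathbf 1\{\eta_{i,j}<U_i\le\tau_i\}$ and $Y'=\sum_iY_i'$. By Proposition A.1(ii),

$$
\mathbb EY'\asymp n\beta s^j=r^{(j+1)\theta-1}\to\infty .
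$$

On $\Omega_n$, iterating (A.3) gives $\tau^S-\eta_j^S\le K(s^j+w\kappa)$. By the argument for (A.6), the event $\{Y_i'=Y_l'=1,\ U_i\le U_l\}\cap\Omega_n$ with $i\ne l$ implies

$$
\eta_{i,j}^{\{i,l\}}<U_i\le\tau_i^{\{i,l\}},\qquad0<U_l-\eta_{l,j}^{\{l\}}\le K(s^j+w\kappa).
$$

Integrating over $U_l$ first, we obtain $\mathbb EY_i'Y_l'\le K\beta^2s^j(s^j+w\kappa)$. Indicators more than $2k$ apart are independent, so

$$
\operatorname{Var}Y'\le(1+Ks\kappa)\,\mathbb EY'+K\frac kn(\mathbb EY')^2=o\big((\mathbb EY')^2\big).
$$

Thus $Y'\ge1$ with probability tending to one. On $\Omega_n$ this implies $\mathcal K_{n,j+1}\ne\mathcal K_{n,\infty}$, and hence $\bar j_n\ge j+2=\lceil1/\theta\rceil$. ∎

## Appendix B: Auxiliary results

We keep the notation of Appendix A, and put

$$
a_l=A_l+D_l,\qquad v_l=\int_{t_{l-1}}^{t_l}\sigma_t^2dt,\qquad d(y)=1+\int_{|x|>y}|x|\nu(x)\,dx .
$$

As $y\to0$, $d(y)$ is $O(1)$, $O(\log(1/y))$ or $O(y^{1-\alpha})$ according as $\alpha<1$, $\alpha=1$ or $\alpha>1$.

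**Lemma B.1.** *Almost surely, $A_l^2\le(2+o(1))v_l\log n$ uniformly in $l$. Moreover, for almost every realization of $\mathcal G$, the following hold with overwhelming conditional probability:*
$$
\max_l|D_l|\le\sqrt h(\log n)^{1/4},\qquad\max_i\Big|\frac1{kh}\sum_{l\in I_i}a_l^2-c_i\Big|=o(1),\qquad\sum_{l=1}^na_l^2\le K .
$$

*Proof.* The process $\int\sigma\,dW$ is a time-changed Brownian motion, and $v_l\asymp h$. The first claim thus follows from Lévy's modulus of continuity.

After localization, the variables $(\int_{t_{l-1}}^{t_l}\sigma\,dW)^2-v_l$ are martingale differences with $L^q$ norms $O(h)$ for every $q$. By Burkholder's inequality, their sum over a window, divided by $kh$, has $L^q$ norm $O(k^{-1/2})$. Since $k$ is at least a positive power of $n$, a union bound and the Borel–Cantelli lemma give

$$
\max_i\Big|\frac1{kh}\sum_{l\in I_i}A_l^2-c_i\Big|\to0\quad\text{a.s.}
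$$

Under (L), this step also uses the uniform continuity of $\sigma$.

Now condition on $\mathcal G$, and let $\bar\gamma=\sup_t\gamma_t$. The $D_l$ are independent, with $|\mathbb ED_l|\le Khd(\sqrt h)=o(\sqrt h)$ and $\operatorname{Var}D_l\le Kh^{1+\theta}$. The inequality $e^{zy}-1-zy\le y^2e^{|z|}$, valid for $|y|\le1$, gives

$$
\log\mathbb E\exp\big(z(D_l-\mathbb ED_l)/\sqrt h\big)\le Kh^\theta e^{\bar\gamma|z|}.
$$

Taking $z=\pm\theta\log n/\bar\gamma$ proves the bound on $\max_l|D_l|$.

Hoeffding's inequality, applied to $(D_l^2/h)\wedge\sqrt{\log n}$, then shows that $\max_i(kh)^{-1}\sum_{l\in I_i}D_l^2=o(1)$ with overwhelming probability. The second bound follows by the Cauchy–Schwarz inequality. The third follows from the second, applied to the window $\{1,\dots,n\}$. ∎

Part (i) of the next lemma is a small-time expansion of a familiar type; compare Figueroa-López and Houdré (2009).

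**Lemma B.2.** *(i) Given $\mathcal G$, we have $\mathbb P(H_l\ne0)\le Kh^\theta$ and $\mathbb EH_l^2\le Kh$. Away from zero, $H_l$ has a density $g_l(x)\le Kh|x|^{-1-\alpha}$, and*
$$
g_l(x)=(\alpha K_\pm+o(1))\,\Gamma_l|x|^{-1-\alpha}\qquad\text{when }\sqrt h\ll\pm x\ll1 .
$$

*(ii) Under (U) or (L), the estimates (A.1) and (A.2) hold.*

*Proof.* The variable $H_l$ is compound Poisson with Lévy density

$$
\nu_l(x)=\int_{t_{l-1}}^{t_l}\gamma_t^{-1}\nu(x/\gamma_t)\mathbf 1_{\{|x|>\gamma_t\sqrt h\}}dt\le Kh|x|^{-1-\alpha},
$$

whose total mass is at most $Kh^\theta$. Also $\mathbb EH_l^2\le Kh+Kh^2d(\sqrt h)^2\le Kh$.

If $p$ numbers sum to $x$, one of them has absolute value at least $|x|/p$. Therefore

$$
\nu_l^{*p}(x)\le p\,(Kh^\theta)^{p-1}\sup_{|z|\ge|x|/p}\nu_l(z).
$$

Summing the Poisson series gives $g_l(x)=\nu_l(x)+O(h^{1+\theta}|x|^{-1-\alpha})$, and (i) follows.

By Lemma B.1 and the choice of $\rho$, there is $\delta>0$ such that $|a_l|\le(1-\delta)\sqrt{r\rho c_i}$ for all $l\in I_i$ and large $n$. For $u\ge\rho c_i$ and $l\notin\mathcal B$,

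$$
f_l(u)=\tfrac12\sqrt{r/u}\,\big[g_l(\sqrt{ru}-a_l)+g_l(-\sqrt{ru}-a_l)\big].
$$

Both arguments have absolute value between $\delta\sqrt{ru}$ and $2\sqrt{ru}$, which gives (A.1). Since $\sum_la_l^2\le K$, at most $K/\sqrt{hr}=o(n)$ indices have $a_l^2>\sqrt{hr}$. For the others $a_l=o(\sqrt r)$, which gives (A.2). ∎

**Lemma B.3.** *(i) Suppose that the $U_l$ are independent and that, for $l\in I_i$, they have no atoms in $[\rho c_i,\infty)$. Let $N_i(u,v]$ be the number of $l\in I_i$ with $u<U_l\le v$. For each $\epsilon>0$, with overwhelming probability,*
$$
\big|N_i(u,v]-\mathbb EN_i(u,v]\big|\le\epsilon\,\mathbb EN_i(u,v]+\kappa
$$
*for all $i$ and all $\rho c_i\le u<v<\infty$.*

*(ii) Under (U) or (L), the estimates (A.3) and (A.4) hold on an overwhelming event.*

*Proof.* (i) Divide $[\rho c_i,\infty)$ into at most $k+1$ intervals, each with expected count at most one. For a union of consecutive intervals with count $N$, Bernstein's inequality gives

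$$
\mathbb P\big(|N-\mathbb EN|>\epsilon\,\mathbb EN+\kappa/2\big)\le2e^{-\kappa/K}.
$$

There are $O(n^3)$ such unions over all windows. General intervals follow by monotonicity.

(ii) By (A.1), $\mathbb EN_i(u,v]\le Kk\beta\min(v-u,1)$. For $u\le2c_i$ we have $v\min(v-u,1)\le K(v-u)$. Since $\Phi_i^S(v)-\Phi_i^S(u)\le wvN_i(u,v]$, part (i) gives (A.3).

Next compare $\Phi_i(\rho c_i)$ with $(kh)^{-1}\sum_{l\in I_i}a_l^2$. Terms with $H_l=0$ and $l\notin\mathcal B$ agree. The difference is therefore at most

$$
Kw+\frac K{kh}\sum_{l\in I_i}\big(h\log n+H_l^2\wedge r\big)\mathbf 1_{\{H_l\ne0\}} .
$$

The second term is a sum of independent variables bounded by $Kw$. By Lemma B.2 its mean is at most $K(h^\theta\log n+s)$. By Bernstein's inequality it is $o(1)$, uniformly in $i$, with overwhelming probability.

Deleting $S$ changes $\Phi_i(\rho c_i)$ by $O(w)$. Lemma B.1 now gives $\Phi_i^S(\rho c_i)=c_i+o(1)$, and (A.4) follows from (A.3) with $u=\rho c_i$. ∎

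The last lemma follows the usual truncation argument, as in Jacod and Reiss (2014, Section 4.2). It concerns the original map (1.1), and we condition on $\mathcal G$ only.

**Lemma B.4.** *Let $h\ll r\ll1$ and $\delta\in(0,1/2]$. Let $u>0$ be $\mathcal G$-measurable, and put $y=\sqrt{ru}$. Almost surely, for large $n$,*
$$
\mathbb E\Big[\Big|\Phi_n(u)-\sum_lA_l^2\Big|\ \Big|\ \mathcal G\Big]\le K_\delta\Big(y^{2-\alpha}+\sqrt h\,d(y)+\sum_lA_l^2\mathbf 1_{\{|A_l|>(1-\delta)y\}}\Big),
$$
*where $K_\delta$ does not depend on $u$.*

*Proof.* Write $\Delta_l^nX=A_l+Z_l+Z_l'$, where $Z_l'$ collects the jumps of $J$ and the uncompensated contribution of the jumps of $L$ larger than $y$. Then

$$
\big|(\Delta_l^nX)^2\mathbf 1_{\{|\Delta_l^nX|\le y\}}-A_l^2-2A_lZ_l\big|\le K_\delta\big(Z_l^2+y^2\mathbf 1_{\{Z_l'\ne0\}}+A_l^2\mathbf 1_{\{|A_l|>(1-\delta)y\}}\big).
$$

Indeed, the left side equals $Z_l^2$ if $|A_l|\le(1-\delta)y$, $|Z_l|\le\delta y$ and $Z_l'=0$. If one of these conditions fails, the left side is at most $y^2+2A_l^2+Z_l^2$, which is then bounded by the right side.

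Given $\mathcal G$, the $Z_l$ are independent, with $|\mathbb EZ_l|\le Khd(y)$ and $\operatorname{Var}Z_l\le Khy^{2-\alpha}$. Also $\sum_l\mathbb P(Z_l'\ne0)\le Ky^{-\alpha}$. Since $\sum_lA_l^2\le K$, we obtain

$$
\mathbb E\Big|\sum_lA_lZ_l\Big|\le K\sqrt h\,d(y),\qquad\mathbb E\sum_lZ_l^2\le Ky^{2-\alpha}+Khd(y)^2 .
$$

As $\sqrt h\,d(y)\to0$, summing over $l$ proves the lemma. ∎

## References

Arratia, R., Goldstein, L. and Gordon, L. (1989). Two moments suffice for Poisson approximations: the Chen–Stein method. *Ann. Probab.* **17**, 9–25.

Boniece, B. C., Figueroa-López, J. E. and Han, Y. (2023). Data-driven fixed-point tuning for truncated realized variations. arXiv:2311.00905.

Figueroa-López, J. E. and Houdré, C. (2009). Small-time expansions for the transition distributions of Lévy processes. *Stochastic Process. Appl.* **119**, 3862–3889.

Figueroa-López, J. E., Li, C. and Nisen, J. (2020). Optimal iterative threshold-kernel estimation of jump diffusion processes. arXiv:1811.07499.

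Figueroa-López, J. E. and Mancini, C. (2019). Optimum thresholding using mean and conditional mean squared error. *J. Econometrics* **208**, 179–210.

Figueroa-López, J. E. and Nisen, J. (2013). Optimally thresholded realized power variations for Lévy jump diffusion models. *Stochastic Process. Appl.* **123**, 2648–2677.

Jacod, J. (2008). Asymptotic properties of realized power variations and related functionals of semimartingales. *Stochastic Process. Appl.* **118**, 517–559.

Jacod, J. and Reiss, M. (2014). A remark on the rates of convergence for integrated volatility estimation in the presence of jumps. *Ann. Statist.* **42**, 1131–1144.

Janson, S., Łuczak, T., Turova, T. and Vallier, T. (2012). Bootstrap percolation on the random graph $G_{n,p}$. *Ann. Appl. Probab.* **22**, 1989–2047.

Johansen, S. and Nielsen, B. (2013). Outlier detection in regression using an iterated one-step approximation to the Huber-skip estimator. *Econometrics* **1**, 53–70.

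Lacaux, C., Muller-Gueudin, A., Ranta, R. and Tindel, S. (2014). Convergence and performance of the peeling wavelet denoising algorithm. *Metrika* **77**, 509–537. arXiv:0911.4097.

Mancini, C. (2009). Non-parametric threshold estimation for models with stochastic diffusion coefficient and jumps. *Scand. J. Stat.* **36**, 270–296.

Mancini, C. (2011). The speed of convergence of the threshold estimator of integrated variance. *Stochastic Process. Appl.* **121**, 845–855.

Scalia-Tomba, G. (1985). Asymptotic final-size distribution for some chain-binomial processes. *Adv. in Appl. Probab.* **17**, 477–495.

Sellke, T. (1983). On the asymptotic distribution of the size of a stochastic epidemic. *J. Appl. Probab.* **20**, 390–394.
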